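\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\wtgg{\widetilde{\nabla}}
\def\whL{\widehat{L}}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\cL{\mathcal L}
\def\ka{\kappa_\alpha}
\def\le{\leqslant}
\def\ge{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parameter-Free Acceleration to the Exact Error Floor\\ under Composite Gradient Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an $L$-smooth, $\mu$-strongly convex function whose gradient is known up to an error of norm $\alpha\|\nabla f(x)\|+\delta$. In high dimension, no method can guarantee an objective residual below $\cE=\delta^2/(2(1-\alpha)^2\mu)$. We construct a method that converges linearly to exactly this level for every $\alpha<1$. It uses exact function values and is given none of $L,\mu,\alpha,\delta$. With $\ka=L/((1-\alpha)\mu)$, its bound on the excess over $\cE$ is halved every $\mathcal O(\ell^{m-1}(\sqrt{\ka}+\alpha^m\ka))$ gradient calls, for all integers $m\ge1$ at once, where $\ell=\mathcal O(\log(2+\min\{\ka,1/\alpha\}))$. Thus the exact floor is approached at the rate $\ka^{1/2+o(1)}$ whenever $\alpha\to0$. The same run approaches $(1+\eta)\cE$, for any fixed $\eta>0$, at the rate $\sqrt{\ka}+\alpha^2\ka$. Earlier methods with this rate needed $\mu,\alpha,\delta$ as inputs and guaranteed only a large multiple of $\cE$. If $L,\mu,\alpha$ are known, no function values are needed.
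\end{abstract}

\section{Introduction}

A convergence bound for a method with inexact gradients has two parts: a term that decays, and a floor that remains. Gradient descent has a low floor and decays slowly. Accelerated methods decay faster, but their known floors are higher, and they have to be tuned to error levels that are rarely available. This paper shows that, for strongly convex problems, acceleration requires neither a higher floor nor any tuning.

The problem is to minimize a differentiable function $f:\R^n\to\R$ from a starting point $x^0$. Norms are Euclidean. We assume that, for some $0<\mu\le L$,
\begin{equation}\label{class}
(\forall x,y\in\R^n)\qquad \frac\mu2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\end{equation}
Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $\Delta=f(x^0)-f^*$. Gradients come from an oracle with composite error:
\begin{equation}\label{noise}
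(\forall x\in\R^n)\qquad\|\wtgg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0\le\alpha<1,\quad\delta\ge0 .
\end{equation}
The errors may be adversarial. Throughout,
\[
\kappa=\frac L\mu,\qquad \ka=\frac{\kappa}{1-\alpha},\qquad \cE=\frac{\delta^2}{2(1-\alpha)^2\mu}.
\]

Our starting point is the method CE-AIGM of Vasin, Tyurin and Gasnikov \cite{VTG}. It uses exact function values to adapt to $L$, and it receives $\mu,\alpha,\delta$ and a guess $L_0\ge\mu$. For $\alpha\le1/3$, their Theorem~3.1 gives
\begin{equation}\label{source}
f(x^N)-f^*\le\exp\Bigl(-\frac{N}{250\max\{\sqrt{\kappa_*},\,9\alpha^2\kappa_*\}}\Bigr)\Bigl(\Delta+\frac\mu4\|x^0-x^*\|^2\Bigr)+57\frac{\delta^2}{\mu},
\end{equation}
where $\kappa_*\le\max\{L_0,2L\}/\mu$. A method found with the LongTails framework \cite{LT} covers all $\alpha<1$ when the parameters are known. As stated in \cite[Remark~3.1]{VTG}, it reaches any accuracy $\varepsilon\ge272\,\cE$ in $\mathcal O((\sqrt{\ka}+\alpha^2\ka)\log(1+2L\|x^0-x^*\|^2/\varepsilon))$ iterations. In the other direction, Vasin and Gasnikov \cite{VG} show that for fixed $\alpha>0$ the dependence on $\kappa$ of a linear-span method is at least $\kappa^{\gamma}$, where $\gamma=\pi/(2(\pi-\arcsin\alpha))>1/2$.

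The floor has its own history. The analysis of gradient descent in \cite{AS} yields the level $\cE$ at the rate $\ka$ (see Lemma~\ref{lem:gd}). The accelerated bounds of \cite{DGN,VGDS} have floors of order $\sqrt\kappa\,\delta^2/\mu$. The factor $\sqrt\kappa$ was removed for the distance to $x^*$ in \cite{JLST}, and for the residual under composite error in \cite{GDH,VTG}. Bounds on the accumulated residual of momentum methods are given in \cite{Gur}.

\medskip\noindent\textbf{Contributions.} The main result is Theorem~\ref{th:main}. It improves \eqref{source} and the bound of \cite{LT} in three ways, all by one algorithm.
\begin{enumerate}
\item The floor is exactly $\cE$, for every $\alpha<1$. Theorem~\ref{th:lower} shows that it cannot be lowered by any factor, even by randomized methods with exact function values.
\item The only input is $x^0$. Not knowing $L,\mu,\alpha,\delta$ costs an absolute constant in the number of oracle calls, and no logarithm.
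\item The term $\alpha^2\ka$ can be replaced by $\alpha^m\ka$ for any $m$, at the price of $m-1$ logarithmic factors, while the floor stays exactly $\cE$.
\end{enumerate}

Several ingredients are borrowed. Our momentum coefficients are Nesterov's, run backwards in time; such schedules were introduced in \cite{KF,LPR} to make exact gradients small. Momentum around inexact proximal steps goes back to \cite{Guler,LMH}, and recursion over scales of curvature appears in \cite{KMSSVY}. Restart schemes that search over unknown parameters are developed in \cite{RG,ACN}. Our doubling rule is a variant of the one in \cite{AKL}, and choosing by the last observed gain is the lazy greedy idea of \cite{Minoux}. All proofs are given in full below.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:nested} describes a nested momentum method that uses gradients only. Section~\ref{sec:adaptive} removes its parameters and states the main theorem. Section~\ref{sec:lower} gives the lower bound. The proofs are in Appendices~\ref{app:aux}--\ref{app:lower}.

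\section{Nested momentum method}\label{sec:nested}

To treat the exact floor and its multiples together, we fix a tolerance $\eta\ge0$ and set
\begin{equation}\label{def:a}
\Psi(x)=f(x)-f^*-(1+\eta)\cE,\qquad a=\frac{(1+\eta)\alpha^2}{\alpha+\eta}\quad(a=0\text{ if }\alpha=0).
\end{equation}
Then $a\le\alpha$, with equality for $\eta=0$, and $a\le(1+1/\eta)\alpha^2$ for $\eta>0$. For an integer $m\ge1$, our bounds are expressed through
\begin{equation}\label{def:T}
T_{m,\eta}=\ell^{m-1}\bigl(\sqrt{\ka}+a^m\ka\bigr),\qquad \ell=400\log_2\bigl(2+\min\{\ka,1/a\}\bigr),
\end{equation}
with $1/0=\infty$. We write $u_+=\max\{u,0\}$.

Algorithm~\ref{alg:nested} is built from blocks in which the momentum decreases. A call of $\textsc{Block}(j,c,x)$ works on the function $f+\frac{\sigma_j}2\|\cdot-c\|^2$, starting from $x$. At level $1$ its steps are gradient steps. At higher levels they are proximal steps, computed by $t$ blocks of the level below.

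\begin{algorithm}[H]
\caption{Nested momentum routine $\cR_{m,b}$}\label{alg:nested}
\begin{algorithmic}[1]
\State \textbf{Input:} point $x$, smoothness estimate $\whL$, depth $m\ge1$, length $b\in\{4,8,16,\dots\}$.
\State \textbf{Set} $t=400\log_2b$, \ $\sigma_j=2\whL/(3b)^{2j}$ for $0\le j<m$, \ $\sigma_m=0$.
\State \textbf{Output:} $\textsc{Block}(m,x,x)$.
\Statex
\Function{Block}{$j,c,x$}
\State $v=0$.
\For{$i=b,b-1,\dots,4$}
\State $z=x+(1-3/i)\,v$.
\If{$j=1$}
\State $y=\bigl(\sigma_0z+\sigma_1c-\wtgg f(z)\bigr)/(\sigma_0+\sigma_1)$. \Comment{gradient step from $z$ to $y$}
\Else
\State $c'=z+\frac{\sigma_j}{\sigma_{j-1}}(c-z)$, \ $y=x$.
\State Repeat $t$ times: $y=\textsc{Block}(j-1,c',y)$.
\EndIf
\State $v=y-x$, \ $x=y$.
\EndFor
\State \Return $x$.
\EndFunction
\end{algorithmic}
\end{algorithm}

One run makes at most $P(\cR_{m,b})=b^mt^{m-1}$ gradient calls. We call this number the \emph{price} of the routine. We also use the routine $\cR_0$, of price $1$, which makes a single gradient step from $z=x$ to $y=x-\wtgg f(x)/\whL$.

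Smoothness will be needed only at the gradient steps actually made, in the form
\begin{equation}\label{upper}
f(y)\le f(z)+\ip{\nabla f(z)}{y-z}+\frac{\whL}2\|y-z\|^2 .
\end{equation}
This is automatic when $\whL\ge L$. Put
\begin{equation}\label{def:K}
K=\frac{2\whL}{(1-a)\mu}.
\end{equation}

\begin{theorem}\label{th:run}
Assume \eqref{class} and \eqref{noise}. Let $(3b)^{2m}\le K$ and $2ab\le1$, and let $\whL\ge\mu$. If \eqref{upper} holds at every gradient step of a run of Algorithm~\ref{alg:nested} from $x$, then its output $y$ satisfies
\begin{equation}\label{gain}
(1+\theta)\,\Psi(y)_+\le\Psi(x)_+
\end{equation}
with $\theta=(3b)^{2m}/(180K)$.
\end{theorem}

Inequality \eqref{gain} has no additive error, so the routine can be repeated without raising the floor. Two facts are behind it. First, if the gradient error is estimated with no loss in the constant, a term linear in the velocity is left over. Because the momentum decreases, these terms can be given weights that telescope to zero over a block (Lemma~\ref{lem:momentum}). The weights depend on $\mu$, but they occur only in the proof. Second, the inequality delivered by one level is exactly the one needed by the next, with the same error parameters (Lemma~\ref{lem:step}). Errors therefore do not grow with the depth.

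\begin{theorem}\label{th:tuned}
Assume \eqref{class} and \eqref{noise}, fix $m\ge1$ and $\eta\ge0$, and take $\whL=L$. Let $b$ be the largest integer power of two not exceeding $\min\{K^{1/(2m)}/3,\,1/(2a)\}$. Starting from $x^0$, repeat $\cR_{m,b}$ if $b\ge4$, and $\cR_0$ otherwise. Each run makes at most $T_{m,\eta}$ gradient calls, and a point $x^N$ returned after $N$ calls in total satisfies
\[
f(x^N)-f^*\le 2^{-N/(240\,T_{m,\eta})}\,\Delta+(1+\eta)\frac{\delta^2}{2(1-\alpha)^2\mu}.
\]
\end{theorem}

This method evaluates no function values and does not use $\delta$.

\section{Adaptive nested method}\label{sec:adaptive}

We now allow exact function values, as in \cite{VTG}, and remove all parameters. The routines depend on $\mu$ and $\alpha$ only through the integers $m$ and $b$, so it is enough to search over these. For a budget $B\ge1$, define the finite list
\[
\cL_B=\{\cR_0\}\cup\{\cR_{m,b}:\ 2^mP(\cR_{m,b})\le B\}.
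\]
A round of Algorithm~\ref{alg:adaptive} tries each routine in $\cL_B$ once. It then spends its budget on whichever routine did best, per unit of price, at its latest try. The budget is doubled when the progress of successive rounds fails to halve.

The estimate $\whL$ is checked at each gradient step by the test
\begin{equation}\label{test}
f(y)+f(2z-y)-2f(z)\le\frac{\whL}2\|y-z\|^2 .
\end{equation}
The test does not involve the gradient, so gradient errors cannot inflate $\whL$.

\begin{algorithm}[H]
\caption{Adaptive nested method}\label{alg:adaptive}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $x^0$.
\State \textbf{Set} $x=x^0$ and $\whL=f(x^0+u)+f(x^0-u)-2f(x^0)$, where $u$ is any unit vector.
\State $B=1$, \ $d_{\rm old}=\infty$.\label{line:reset}
\Loop \Comment{one round}
\State $\phi=f(x)$, \ $S=0$.
\State $\textsc{Try}(\cR)$ once for each $\cR\in\cL_B$.
\While{$S<B$}
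\State Choose $\cR\in\cL_B$ with the largest score. \ $\textsc{Try}(\cR)$. \ $S=S+P(\cR)$.
\EndWhile
\State $d=\phi-f(x)$.
\State \textbf{If} $d>d_{\rm old}/2$ \textbf{then} $B=2B$, $d_{\rm old}=\infty$ \textbf{else} $d_{\rm old}=d$.
\EndLoop
\Statex
\Procedure{Try}{$\cR$}
\State Run $\cR$ from $x$ with the estimate $\whL$, and let $y$ be its output.
\State As soon as a gradient step violates \eqref{test}, double $\whL$, abandon the round and go to line~\ref{line:reset}.
\State $\operatorname{score}(\cR)=(f(x)-f(y))_+/P(\cR)$.
\State \textbf{If} $f(y)<f(x)$ \textbf{then} $x=y$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Let $x^N$ be the point $x$ held just before the $(N+1)$-st gradient call.

\begin{theorem}[Main result]\label{th:main}
Assume \eqref{class} and \eqref{noise}. There is an absolute constant $C$ such that Algorithm~\ref{alg:adaptive} satisfies, simultaneously for all $N\ge0$, all integers $m\ge1$ and all $\eta\ge0$,
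\[
f(x^N)-f^*\le 2^{\,7-N/(C\,T_{m,\eta})}\,\Delta+(1+\eta)\frac{\delta^2}{2(1-\alpha)^2\mu},
\]
where $T_{m,\eta}$ is given by \eqref{def:T}. Computing $x^N$ takes $N$ inexact gradients and at most $3N+3$ function values.
\end{theorem}

Different choices of $m$ and $\eta$ give the following statements, all about the same run.

\begin{corollary}\label{cor:regimes}
Let $0<\varepsilon\le\Delta$. After $\mathcal O(T\log(2\Delta/\varepsilon))$ gradient calls, Algorithm~\ref{alg:adaptive} guarantees:
\begin{enumerate}
\item[(i)] $f(x^N)-f^*\le(1+\eta)\cE+\varepsilon$, with $T=\sqrt{\ka}+(1+1/\eta)\alpha^2\ka$, for every $\eta>0$;
\item[(ii)] $f(x^N)-f^*\le\cE+\varepsilon$, with $T=\sqrt{\ka}+\alpha\ka$;
\item[(iii)] $f(x^N)-f^*\le\cE+\varepsilon$, with $T=(400\log_2(2+\ka))^{m-1}\sqrt{\ka}$, if $\alpha\le\ka^{-1/(2m)}$;
\item[(iv)] $f(x^N)-f^*\le\cE+\varepsilon$, with $T=\ka^{1/2+\chi(\alpha)}$, if $\alpha>0$, where
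\[
\chi(\alpha)=\frac{\ln\bigl(400\log_2(2+1/\alpha)\bigr)}{2\ln(1/\alpha)}\longrightarrow0\qquad(\alpha\to0).
\]
\end{enumerate}
The constant in $\mathcal O(\cdot)$ is absolute.
\end{corollary}

Part (i) contains the rates of \eqref{source} and of \cite{LT}, up to an absolute constant. With $\eta=1$ and $\alpha\le1/3$, its floor is at most $\frac94\delta^2/\mu$ in place of $57\delta^2/\mu$. In part (ii) with $\alpha=\mathcal O(\kappa^{-1/2})$, neither term can be improved: $\sqrt\kappa$ is necessary even for exact gradients \cite{Nesterov}, and $\cE$ is necessary by Theorem~\ref{th:lower}. Part (iii) with $m=2$ gives the exact floor on the whole accelerated range of CE-AIGM, at the price of one logarithm. Part (iv) shows that the exact floor is compatible with nearly full acceleration even when $\alpha$ is a small constant.

\begin{remark}
The constants have not been optimized. The proof gives $C=1.05\cdot10^5$, which is much larger than the constant $250$ in \eqref{source}. The exponent in (iv) is below $1$ only for $\alpha$ up to about $2\cdot10^{-4}$. For larger fixed $\alpha$ the method still reaches $\cE$, but our rate has the order of gradient descent. We do not claim that the dependence of the rate on $\alpha$ is optimal, and a gap to the lower bound of \cite{VG} remains.
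\end{remark}

\section{Lower bound on the error floor}\label{sec:lower}

The last result shows that $\cE$ is the right level. It holds even if the method knows all the parameters.

\begin{theorem}\label{th:lower}
Fix $0\le\alpha<1$, $\delta>0$, $0<\mu\le L$, $N\ge1$ and $0<\epsilon<1$. For all sufficiently large $n$ and every randomized method that queries $f$ and $\wtgg f$ at no more than $N$ points, there are a quadratic $f$ satisfying \eqref{class} and an oracle satisfying \eqref{noise} such that the output $\widehat x$ obeys
\[
\mathbb E f(\widehat x)-f^*\ge(1-\epsilon)\,\cE .
\]
For methods that query only $\wtgg f$, this holds with $n=1$, $\epsilon=0$ and any number of queries.
\end{theorem}

A large dimension is needed in the first statement, because $\mathcal O(n)$ exact function values give an arbitrarily accurate gradient by finite differences.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

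\begin{thebibliography}{99}\small
\bibitem{ACN} B. Adcock, M.J. Colbrook, and M. Neyra-Nesterenko, \emph{Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods}, arXiv:2301.02268 (2023).
\bibitem{AS} A. Ajalloeian and S.U. Stich, \emph{On the convergence of SGD with biased gradients}, arXiv:2008.00051 (2020).
\bibitem{AKL} T. Alamo, P. Krupa, and D. Limon, \emph{Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition}, arXiv:2102.12387 (2021).
\bibitem{DGN} O. Devolder, F. Glineur, and Y. Nesterov, \emph{First-order methods with inexact oracle: the strongly convex case}, CORE Discussion Paper 2013016 (2013).
\bibitem{GDH} R. Gaucher, A. Dieuleveut, and H. Hendrikx, \emph{From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity}, arXiv:2602.03329 (2026).
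\bibitem{Guler} O. G\"uler, \emph{New proximal point algorithms for convex minimization}, SIAM J. Optim. 2 (1992), pp. 649--664.
\bibitem{Gur} M. G\"urb\"uzbalaban, \emph{Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance}, preprint (2023).
\bibitem{JLST} A. Jambulapati, J. Li, T. Schramm, and K. Tian, \emph{Robust regression revisited: Acceleration and improved estimation rates}, NeurIPS (2021).
\bibitem{KMSSVY} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, \emph{Big-step-little-step: Efficient gradient methods for objectives with multiple scales}, COLT (2022).
\bibitem{KF} D. Kim and J.A. Fessler, \emph{Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions}, arXiv:1803.06600 (2018).
\bibitem{LPR} J. Lee, C. Park, and E.K. Ryu, \emph{A geometric structure of acceleration and its role in making gradients small fast}, NeurIPS (2021).
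\bibitem{LMH} H. Lin, J. Mairal, and Z. Harchaoui, \emph{A universal catalyst for first-order optimization}, NeurIPS (2015).
\bibitem{Minoux} M. Minoux, \emph{Accelerated greedy algorithms for maximizing submodular set functions}, in Optimization Techniques, Springer, 1978.
\bibitem{Nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.
\bibitem{RG} J. Renegar and B. Grimmer, \emph{A simple nearly-optimal restart scheme for speeding-up first order methods}, arXiv:1803.00151 (2018).
\bibitem{LT} A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, \emph{LongTails: Automated research in optimization}, arXiv:2611.13872 (2026).
\bibitem{VG} A. Vasin and A. Gasnikov, \emph{Applying potential theory to lower bounds for gradient methods with a relative error oracle}, arXiv:2611.38643 (2026).
\bibitem{VGDS} A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny, \emph{Accelerated gradient methods with absolute and relative noise in the gradient}, arXiv:2102.02921 (2021).
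\bibitem{VTG} A. Vasin, A. Tyurin, and A. Gasnikov, \emph{Adaptive first-order methods with composite gradient error}, arXiv:2610.24863 (2026).
\end{thebibliography}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

Fix $\eta\ge0$ and put $D^2=(1+\eta)\delta^2/(1-\alpha)^2$, so that $\Psi=f-f^*-D^2/(2\mu)$.

\begin{lemma}\label{lem:noise}
Let $g=\nabla f(z)$, $G=\wtgg f(z)$ and $H=G/(1-a)$. Then
\[
\|G-g\|^2\le a\|g\|^2+(1-a)D^2,\qquad \|H-g\|^2\le D^2+a\|H\|^2 .
\]
\end{lemma}
\begin{proof}
The first inequality is clear if $\alpha=0$. Otherwise let $p=(\alpha+\eta)/(1+\eta)\in(0,1)$. By convexity of the square,
\[
(\alpha\|g\|+\delta)^2\le\frac{\alpha^2\|g\|^2}{p}+\frac{\delta^2}{1-p}=a\|g\|^2+(1-\alpha)D^2,
\]
and $1-\alpha\le1-a$. The second inequality follows from the identity
\[
\|G-g\|^2-a\|g\|^2=(1-a)\bigl(\|H-g\|^2-a\|H\|^2\bigr).\qedhere
\]
\end{proof}

The next lemma is the gradient descent estimate of \cite{AS} in our notation.

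\begin{lemma}\label{lem:gd}
If $\whL\ge\mu$ and the step of $\cR_0$ satisfies \eqref{upper}, then \eqref{gain} holds with $\theta=2/K\le1$.
\end{lemma}
\begin{proof}
Strong convexity gives $\|g\|^2\ge2\mu(f(x)-f^*)$, that is, $\|g\|^2-D^2\ge2\mu\Psi(x)$. By \eqref{upper} and Lemma~\ref{lem:noise},
\[
f(y)-f(x)\le\frac{\|G-g\|^2-\|g\|^2}{2\whL}\le-\frac{1-a}{2\whL}\bigl(\|g\|^2-D^2\bigr)\le-\theta\Psi(x).
\]
Hence $\Psi(y)\le(1-\theta)\Psi(x)$, and $0\le1-\theta\le1/(1+\theta)$.
\end{proof}

The following lemma contains the whole analysis of the momentum schedule. The function $\psi$ may take either sign.

\begin{lemma}\label{lem:momentum}
Let $b\ge4$ be an integer, and let
\[
0<q\le\frac1{2b^2},\qquad 0\le\xi\le\frac1{2b^2},\qquad 0\le q'\le q,\qquad 0\le a\le\frac1{2b}.
\]
Let $\psi:\R^n\to\R$, and let $A:\R^n\to\R^n$ satisfy $A(y)-A(x)=q'(y-x)$ for all $x,y$. Given points $x_b,x_{b-1},\dots,x_3$, put $v_b=0$, $v_i=x_i-x_{i+1}$ for $i<b$, and $\beta_i=1-3/i$. Suppose that for every $4\le i\le b$ and every $s\in[0,1]$,
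\begin{equation}\label{H}
\begin{split}
&(s+\xi)\bigl(\psi(y)-\psi(x)-\ip rv\bigr)+q\psi(y)\\
&\qquad\le\ip{r+sv}{A(y)}+\frac{s^2-q's+\xi}2\|v\|^2+\Bigl(\frac{s+q}4+a\Bigr)\|r\|^2,
\end{split}
\end{equation}
where $x=x_i$, $y=x_{i-1}$, $v=y-x$ and $r=x_i+\beta_iv_i-y$. Then $W\psi(x_3)\le\psi(x_b)$ for a number $W\ge1+qb^2/20$ that depends only on $b,q,\xi$.
\end{lemma}
\begin{proof}
\emph{Weights.} Define $S_4=1+\xi$ and, for $4\le i<b$,
\begin{equation}\label{riccati}
S_{i+1}=\frac{(1+\xi)S_i-q\beta_i}{\beta_i+S_i}.
\end{equation}
When $S_i>0$, this implies
\begin{equation}\label{sandwich}
\frac{S_i}{\beta_i+S_i}-q\le S_{i+1}\le\frac{S_i}{\beta_i+S_i}+\xi .
\end{equation}
We claim that $3/i\le S_i\le5/i$ for $4\le i\le b$. This holds for $i=4$. The increasing map $S\mapsto S/(\beta_i+S)$ sends $3/i$ to $3/i$ and $5/i$ to $5/(i+2)$. For $i<b$ we have $q\le\frac3i-\frac3{i+1}$ and $\xi\le\frac5{i+1}-\frac5{i+2}$. So the claim follows from \eqref{sandwich} by induction.

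Put $s_i=S_i-\xi$. Then $s_4=1$, and all $s_i$ lie in $[0,1]$. Define positive weights by $w_bS_b=1$ and $w_iS_i=w_{i+1}(S_{i+1}+q)$ for $4\le i<b$. Equation \eqref{riccati} says that $\beta_i(S_{i+1}+q)=S_i(1-s_{i+1})$. Therefore
\begin{equation}\label{match}
w_i\beta_i=w_{i+1}(1-s_{i+1})\qquad(4\le i<b).
\end{equation}

\emph{One step.} Apply \eqref{H} with $s=s_i$. Here $v=v_{i-1}$ and $r=\beta_iv_i-v_{i-1}$. We use $A(x_{i-1})=A(x_i)+q'v_{i-1}$ and the identities
\[
2\ip r{v_{i-1}}=\beta_i^2\|v_i\|^2-\|v_{i-1}\|^2-\|r\|^2,\qquad
2\ip{\beta_iv_i}{v_{i-1}}=\beta_i^2\|v_i\|^2+\|v_{i-1}\|^2-\|r\|^2 .
\]
The resulting coefficient of $\|r\|^2$ is
\[
\frac{s_i+q}4+a-\frac{S_i+q'}2\le-\frac{S_i}4+\frac q4+a\le-\frac3{4b}+\frac1{4b}+\frac1{2b}=0 .
\]
Dropping this term leaves
\begin{align*}
(S_i+q)\psi(x_{i-1})-S_i\psi(x_i)\le{}&\beta_i\ip{v_i}{A(x_i)}-(1-s_i)\ip{v_{i-1}}{A(x_{i-1})}\\
&+\frac{\beta_i^2(S_i+q')}2\|v_i\|^2-\frac{(1-s_i)(s_i-q')}2\|v_{i-1}\|^2 .
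\end{align*}

\emph{Summation.} Multiply by $w_i$ and sum over $4\le i\le b$. The left side telescopes to $W\psi(x_3)-\psi(x_b)$, where
\[
W=w_4(S_4+q)=\prod_{i=4}^b\Bigl(1+\frac q{S_i}\Bigr)\ge1+\frac q5\sum_{i=4}^bi\ge1+\frac{qb^2}{20}.
\]
On the right, the terms with $v_b$ and $v_3$ vanish because $v_b=0$ and $s_4=1$. The other inner products cancel by \eqref{match}. Again by \eqref{match}, the coefficient of $\|v_i\|^2$ for $4\le i<b$ is
\[
\frac{w_i\beta_i}2\bigl[\beta_i(S_i+q')+q'-s_{i+1}\bigr].
\]
Since $1/(\beta_i+S_i)\ge1/(1+2/i)\ge\beta_i+1/i$, inequality \eqref{sandwich} gives $s_{i+1}\ge\beta_iS_i+3/i^2-q-\xi$. The bracket is therefore at most $3q+\xi-3/i^2\le2/b^2-3/i^2<0$. So the right side is nonpositive.
\end{proof}

\section{Proofs for the nested momentum method}\label{app:nested}

Assume the hypotheses of Theorem~\ref{th:run}. Put $\Lambda_j=\sigma_j/(1-a)$, so that $K=\Lambda_0/\mu$. For $1\le j\le m$ and $c\in\R^n$, define
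\[
Q_{j,c}=\frac{\Lambda_j}2\|\cdot-c\|^2,\qquad\Phi_{j,c}=f+Q_{j,c},\qquad
\Psi_{j,c}=\Phi_{j,c}-\min\Phi_{j,c}-\frac{D^2}{2(\mu+\Lambda_j)}-aQ_{j,c}.
\]
Since $\Lambda_m=0$, we have $\Psi_{m,c}=\Psi$. Also define
\[
\lambda_1=\Lambda_0-\mu,\qquad\lambda_j=\Lambda_{j-1}-\Lambda_j\quad(j\ge2),\qquad q_j=\frac{\mu+\Lambda_j}{\lambda_j}.
\]
The condition $(3b)^{2m}\le K$ implies that $\mu$ and $\Lambda_j$ are both at most $\Lambda_{j-1}/(9b^2)$. Hence $(1-\frac1{9b^2})\Lambda_{j-1}\le\lambda_j\le\Lambda_{j-1}$, and
\begin{equation}\label{qbounds}
q_j\le\frac2{9b^2-1}\le\frac1{2b^2},\qquad q_j\ge\frac1{9b^2}\ \ (j<m),\qquad q_m\ge\frac{(3b)^{2m-2}}K .
\end{equation}

We will prove by induction on $j$ that there is a number $W_j\ge1+q_jb^2/20$ such that every call of level $j$ in the run satisfies
\begin{equation}\label{claim}
W_j\,\Psi_{j,c}\bigl(\textsc{Block}(j,c,x)\bigr)\le\Psi_{j,c}(x).
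\end{equation}

\begin{lemma}\label{lem:step}
Let $1\le j\le m$. If $j=1$, put $\xi=0$. If $j\ge2$, assume \eqref{claim} at level $j-1$ and put $\xi=(1+q_j)/(W_{j-1}^t-1)$. Then $\xi\le1/(2b^2)$. Moreover, every step of $\textsc{Block}(j,c,\cdot)$ satisfies \eqref{H} for all $s\in[0,1]$, with $v=y-x$, $r=z-y$ and
\[
\psi=\frac{\Psi_{j,c}}{\lambda_j},\qquad q=q_j,\qquad q'=q-a\nu,\qquad A(y)=q(y-x_\Phi)-a\nu(y-c).
\]
Here $\nu=\Lambda_j/\lambda_j\in[0,q]$, and $x_\Phi$ is the minimizer of $\Phi_{j,c}$.
\end{lemma}
\begin{proof}
For $j\ge2$, \eqref{qbounds} gives $W_{j-1}\ge1+1/180$. Since $(1+1/180)^{400}\ge8$, we get $W_{j-1}^t-1\ge b^3-1\ge3b^2$. Thus $\xi\le1/(2b^2)$. In particular $q,\xi\le1/32$.

Drop the indices $j,c$, and write
\[
M=\mu+\Lambda=q\lambda,\qquad\rho=\frac\mu\lambda=q-\nu,\qquad d=y-x_\Phi,\qquad p=y-c,\qquad\omega=sv+qd .
\]
The function $\Phi$ is $M$-strongly convex. Let
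\[
\varphi=\frac1\lambda\Bigl(\Phi-\min\Phi-\frac{D^2}{2M}\Bigr),\qquad V=\frac{Q(y)-Q(x)}\lambda=\nu\ip pv-\frac\nu2\|v\|^2 .
\]
Then $\psi=\varphi-aQ/\lambda$, and $q(\Phi(y)-\min\Phi)/\lambda=q\varphi(y)+D^2/(2\lambda^2)$. In both cases we will show that
\begin{equation}\label{common}
\begin{split}
&s\bigl(\varphi(y)-\varphi(x)\bigr)+q\varphi(y)+\xi\Bigl(\varphi(y)-\varphi(x)-\ip rv-\frac12\|v\|^2\Bigr)\\
&\qquad\le\ip r\omega+\frac12\|\omega\|^2-\frac{qs}2\|v\|^2-\frac{q^2}2\|d\|^2+\frac{s+q}4\|r\|^2+aZ
\end{split}
\end{equation}
for a number $Z$ with
\begin{equation}\label{Z}
Z\le\frac{q\nu}2\|p\|^2-\nu\ip rp+\xi V+\|r\|^2 .
\end{equation}

\emph{Case $j=1$.} Let $g=\nabla f(z)$, $H=\wtgg f(z)/(1-a)$ and $e=H-g$. The gradient step can be written as $\Lambda_0r=H+\Lambda p$. By \eqref{upper} and strong convexity at $z$, for every $u$,
\begin{align*}
f(y)-f(u)&\le\ip g{y-u}+\frac{\whL}2\|r\|^2-\frac\mu2\|z-u\|^2\\
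&=\ip{g-\mu r}{y-u}+\frac{\whL-\mu}2\|r\|^2-\frac\mu2\|y-u\|^2 .
\end{align*}
Add $Q(y)-Q(u)=\ip{\Lambda p}{y-u}-\frac\Lambda2\|y-u\|^2$. We have $g-\mu r+\Lambda p=\lambda r-e$, and $\whL-\mu\le\lambda/2$ because $\Lambda_0\ge2\whL$. Hence
\[
\frac{\Phi(y)-\Phi(u)}\lambda\le\Bigl\langle r-\frac e\lambda,\,y-u\Bigr\rangle-\frac q2\|y-u\|^2+\frac14\|r\|^2 .
\]
Take this inequality at $u=x$ with weight $s$ and at $u=x_\Phi$ with weight $q$. By Lemma~\ref{lem:noise},
\[
-\Bigl\langle\frac e\lambda,\omega\Bigr\rangle\le\frac12\|\omega\|^2+\frac{\|e\|^2}{2\lambda^2}\le\frac12\|\omega\|^2+\frac{D^2+a\|H\|^2}{2\lambda^2}.
\]
The terms $D^2/(2\lambda^2)$ cancel, and we obtain \eqref{common} with $Z=\|H\|^2/(2\lambda^2)=\frac12\|(1+\rho)r-\nu p\|^2$. Using $-\rho\nu\ip rp\le\frac{\rho\nu}2(\|r\|^2+\|p\|^2)$, we get
\[
Z\le\frac{q\nu}2\|p\|^2-\nu\ip rp+\frac{(1+\rho)^2+\rho\nu}2\|r\|^2 .
\]
Since $(1+\rho)^2+\rho\nu\le(1+q)^2\le2$, this proves \eqref{Z}.

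\emph{Case $j\ge2$.} Let $Q',\Phi',\Psi'$ be the functions with indices $j-1,c'$. By the choice of $c'$, the function $Q'$ differs from $Q+\frac\lambda2\|\cdot-z\|^2$ by a constant. Also $\mu+\Lambda_{j-1}=(1+q)\lambda$. Applying \eqref{claim} $t$ times gives $W_{j-1}^t\Psi'(y)\le\Psi'(x)$, that is,
\[
(1+q)\Psi'(y)+\xi\bigl(\Psi'(y)-\Psi'(x)\bigr)\le0 .
\]
Divide by $\lambda$ and use $\min\Phi'\le\Phi'(u)$. For every $u$, we obtain
\begin{equation}\label{inner}
\frac{1+q}\lambda\bigl(\Phi'(y)-\Phi'(u)\bigr)+\frac\xi\lambda\bigl(\Phi'(y)-\Phi'(x)\bigr)\le\frac{D^2}{2\lambda^2}+aZ,
\end{equation}
where $Z=\frac{1+q}\lambda Q'(y)+\frac\xi\lambda(Q'(y)-Q'(x))$. Since $z-x=r+v$,
\[
\frac{\Phi'(y)-\Phi'(x)}\lambda=\varphi(y)-\varphi(x)-\ip rv-\frac12\|v\|^2 .
\]
Choose the convex combination
\[
u=\frac{(1-s)y+sx+qx_\Phi}{1+q}=y-\frac\omega{1+q}.
\]
Strong convexity of $\Phi$ and the equality $z-u=r+\omega/(1+q)$ give
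\begin{gather*}
(1+q)\Phi(u)\le(1-s)\Phi(y)+s\Phi(x)+q\min\Phi-\frac M2\Bigl(s\|v\|^2+q\|d\|^2-\frac{\|\omega\|^2}{1+q}\Bigr),\\
\frac{1+q}2\bigl(\|u-z\|^2-\|y-z\|^2\bigr)=\ip r\omega+\frac{\|\omega\|^2}{2(1+q)} .
\end{gather*}
Consequently,
\begin{align*}
\frac{1+q}\lambda\bigl(\Phi'(y)-\Phi'(u)\bigr)\ge{}&s\bigl(\varphi(y)-\varphi(x)\bigr)+q\varphi(y)+\frac{D^2}{2\lambda^2}\\
&+\frac{qs}2\|v\|^2+\frac{q^2}2\|d\|^2-\ip r\omega-\frac12\|\omega\|^2 .
\end{align*}
Substituting into \eqref{inner} proves \eqref{common}.

The quadratic $Q'$ has minimum $0$, curvature $(1+\nu)\lambda$, and gradient $\lambda(\nu p-r)$ at $y$. Therefore
\[
Z=\frac{1+q}{2(1+\nu)}\|\nu p-r\|^2+\xi V-\xi\Bigl(\ip rv+\frac12\|v\|^2\Bigr).
\]
The last term is at most $\frac\xi2\|r\|^2$. For the first term, write $\frac{1+q}{1+\nu}=1+\frac\rho{1+\nu}$ and use the Cauchy--Schwarz inequality $\|\nu p-r\|^2\le(1+\nu)(\nu\|p\|^2+\|r\|^2)$. This bounds it by
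\[
\frac{q\nu}2\|p\|^2-\nu\ip rp+\frac{1+\rho}2\|r\|^2 .
\]
Since $1+\rho+\xi\le2$, this proves \eqref{Z}.

\emph{Conclusion.} Expanding $\omega$ turns \eqref{common} into
\begin{align*}
&(s+\xi)\bigl(\varphi(y)-\varphi(x)-\ip rv\bigr)+q\varphi(y)\\
&\qquad\le q\ip{r+sv}d+\frac{s^2-qs+\xi}2\|v\|^2+\frac{s+q}4\|r\|^2+aZ .
\end{align*}
Replacing $\varphi$ by $\psi$ lowers the left side by $aU$, where $U=(s+\xi)V+\frac{q\nu}2\|p\|^2$. By \eqref{Z},
\[
Z-U\le-\nu\ip{r+sv}p+\frac{s\nu}2\|v\|^2+\|r\|^2 .
\]
Since $qd-a\nu p=A(y)$ and $q-a\nu=q'$, we arrive at \eqref{H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:run}]
Let $j=1$, or suppose that \eqref{claim} holds at level $j-1$. By Lemma~\ref{lem:step}, \eqref{qbounds} and $2ab\le1$, Lemma~\ref{lem:momentum} applies to each block of level $j$. It gives \eqref{claim}, with a number $W_j$ that is the same for all calls because it depends only on $b,q_j,\xi$. At level $m$ we obtain $W_m\Psi(y)\le\Psi(x)$, where
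\[
W_m\ge1+\frac{q_mb^2}{20}\ge1+\frac{(3b)^{2m}}{180K}.
\]
This implies \eqref{gain}.
\end{proof}

The next lemma selects a good routine for a given budget.

\begin{lemma}\label{lem:select}
Let $\mu\le\whL\le4L$, $m\ge1$, $1\le B\le\infty$, and $\Theta=120\,\ell^{m-1}(\sqrt K+a^mK)$. Let $b$ be the largest integer power of two, possibly below $1$, with
\[
b\le\min\Bigl\{\frac{K^{1/(2m)}}3,\ \frac1{2a},\ \frac12\Bigl(\frac B{\ell^{m-1}}\Bigr)^{1/m}\Bigr\}.
\]
Put $\cR^*=\cR_{m,b}$ if $b\ge4$, and $\cR^*=\cR_0$ otherwise. Then $\cR^*\in\cL_B$. Every run of $\cR^*$ whose gradient steps satisfy \eqref{upper} obeys \eqref{gain}, with a number $\theta\le1$ such that
\[
\frac\theta{P(\cR^*)}\ge\min\Bigl\{\frac1\Theta,\frac B{\Theta^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Suppose $b\ge4$. Since $K\le8\ka$, we have $b\le\min\{\ka,1/a\}$, so $t\le\ell$. Then $2^mP(\cR^*)\le(2b)^m\ell^{m-1}\le B$, so $\cR^*\in\cL_B$. Theorem~\ref{th:run} applies and gives
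\begin{equation}\label{eff}
\frac\theta{P(\cR^*)}\ge\frac{(9b)^m}{180K\ell^{m-1}} .
\end{equation}
If $b\le2$, then \eqref{eff} holds by Lemma~\ref{lem:gd}, because $(9b)^m\le18^m\le18\,\ell^{m-1}$.

By maximality of $b$, we have $(6b)^m\ge\min\{\sqrt K,\,a^{-m},\,B/\ell^{m-1}\}$. Insert this into \eqref{eff}, and use $(9b)^m\ge\frac32(6b)^m$ and $\Theta^2\ge120K\ell^{2(m-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tuned}]
Apply Lemma~\ref{lem:select} with $\whL=L$ and $B=\infty$, and let $P=P(\cR^*)$. Here $K\le2\ka$, so $\Theta\le240\,T_{m,\eta}$ and $P\le\max\{1,\ell^{m-1}\sqrt K/3\}\le T_{m,\eta}$. Since $\theta\le1$, we have $1+\theta\ge2^\theta\ge2^{P/\Theta}$. After $k$ runs with $N\le kP$ calls in total, \eqref{gain} gives $\Psi(x^N)\le2^{-kP/\Theta}\Delta\le2^{-N/\Theta}\Delta$.
\end{proof}

\section{Proofs for the adaptive method}\label{app:adaptive}

A \emph{stage} of Algorithm~\ref{alg:adaptive} is a maximal period during which $\whL$ is constant.

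\begin{lemma}\label{lem:book}
Throughout the run, $\mu\le\whL<4L$. A gradient step that passes \eqref{test} satisfies \eqref{upper}. A round with budget $B$ makes at most $4B$ gradient calls.
\end{lemma}
\begin{proof}
By \eqref{class}, for all $z$ and $h$,
\[
\mu\|h\|^2\le f(z+h)+f(z-h)-2f(z)\le L\|h\|^2 .
\]
So initially $\whL\in[\mu,L]$, and \eqref{test} cannot fail once $\whL\ge2L$. Convexity gives $f(2z-y)\ge f(z)-\ip{\nabla f(z)}{y-z}$, so \eqref{test} implies \eqref{upper}.

For fixed $m$, the price at least doubles when $b$ doubles. The prices in $\cL_B$ therefore sum to at most $1+\sum_{m\ge1}2\cdot2^{-m}B=1+2B$. Each price is an integer not exceeding $B$, so the while loop spends at most $2B-1$.
\end{proof}

Fix $m\ge1$, $\eta\ge0$ and $0<\varepsilon\le\Delta$. Call a round \emph{early} if it is completed and ends at a point $x_{\rm end}$ with $\Psi(x_{\rm end})>\varepsilon$. In each stage, let $\Theta$ be the number from Lemma~\ref{lem:select}.

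\begin{lemma}\label{lem:round}
An early round with budget $B$ decreases $f(x)$ by
\[
d\ge\min\Bigl\{\frac B\Theta,\frac{B^2}{\Theta^2}\Bigr\}\Psi(x_{\rm end}).
\]
\end{lemma}
\begin{proof}
Take $\cR^*$ and $\theta$ from Lemma~\ref{lem:select}, and put $\vartheta=\theta\,\Psi(x_{\rm end})/P(\cR^*)$. The output $y$ of any try in the round has $\Psi(y)\ge\Psi(x_{\rm end})>0$. For a try of $\cR^*$ from $x$, inequality \eqref{gain} thus gives $f(x)-f(y)\ge\theta\,\Psi(x_{\rm end})$. So the score of $\cR^*$ is at least $\vartheta$ throughout the while loop, and every routine chosen there has score at least $\vartheta$.

Match each try of a routine $\cR$ in the while loop with the previous try of the same routine in this round. That previous try decreased $f(x)$ by at least $\vartheta P(\cR)$. The matching is injective, and no try increases $f(x)$. The prices in the while loop sum to at least $B$, so $d\ge B\vartheta$. Lemma~\ref{lem:select} finishes the proof.
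\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We count the gradient calls in all rounds up to and including the first completed round that is not early. After that round, $\Psi(x)\le\varepsilon$ holds forever. Within one stage, all counted rounds except the last are early.

\emph{The budgets stay below $4\Theta$.} Consider two successive early rounds of a stage with the same budget $B\ge2\Theta$. Let $d_{\rm old}$ and $d$ be their decreases, and let $x$ be the point between them. The second round ends with $\Psi>0$, so Lemma~\ref{lem:round} gives
\[
d<\Psi(x)\le\frac\Theta Bd_{\rm old}\le\frac{d_{\rm old}}2 .
\]
Hence the budget is not doubled. It is also never doubled after the first round with a given budget, since then $d_{\rm old}=\infty$. So every counted round has $B<4\Theta$.

\emph{Rounds with a given budget.} Suppose that a stage has $I\ge2$ early rounds with budget $B$, with decreases $d_1,\dots,d_I$. Rounds $2,\dots,I-1$ did not double the budget, so $d_{I-1}\le2^{2-I}d_1\le2^{2-I}\Delta$. By Lemma~\ref{lem:round} and $B<4\Theta$, we have $d_{I-1}\ge\varepsilon(B/(4\Theta))^2$. Therefore
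\[
I\le2+\log_2\frac\Delta\varepsilon+2\log_2\frac{4\Theta}B .
\]
This bound also holds if $I\le1$. At most one more counted round of the stage has budget $B$.

\emph{Cost of a stage.} For each $k\ge0$, at most one budget lies in $[2^{-k-1}4\Theta,\,2^{-k}4\Theta)$. By Lemma~\ref{lem:book}, the stage makes at most
\[
\sum_{k\ge0}16\,\Theta\,2^{-k}\Bigl(3+\log_2\frac\Delta\varepsilon+2(k+1)\Bigr)=32\,\Theta\Bigl(7+\log_2\frac\Delta\varepsilon\Bigr)
\]
counted calls.

\emph{Sum over stages.} Since $K\le8\ka\cdot\whL/(4L)$ and $\whL<4L$, we have $\Theta\le960\,T_{m,\eta}(\whL/(4L))^{1/2}$. The estimate $\whL$ doubles from one stage to the next. So the values of $\Theta$ sum to at most $960\,T_{m,\eta}/(1-2^{-1/2})\le3280\,T_{m,\eta}$. With $C=1.05\cdot10^5$, we conclude that
\[
N\ge C\,T_{m,\eta}\Bigl(7+\log_2\frac\Delta\varepsilon\Bigr)\quad\Longrightarrow\quad\Psi(x^N)\le\varepsilon .
\]
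Given $N$, take $\varepsilon=2^{7-N/(CT_{m,\eta})}\Delta$. If this exceeds $\Delta$, or if $\Delta=0$, the theorem follows instead from $f(x^N)\le f(x^0)$.

Finally, the initialization uses three function values, and each gradient step uses three more in \eqref{test}. The output of a routine is the endpoint of its last gradient step, so its value is already known.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
For (i), take $m=1$ and use $a\le(1+1/\eta)\alpha^2$. In the other parts take $\eta=0$, so that $a=\alpha$. Part (ii) is the case $m=1$. In (iii) we have $\alpha^m\ka\le\sqrt{\ka}$. For (iv), take $m=\lceil\ln\ka/(2\ln(1/\alpha))\rceil$, which is at least $1$ because $\ka>1$. Then $\alpha^m\ka\le\sqrt{\ka}$ and $\ell^{m-1}\le\ka^{\chi(\alpha)}$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Gradients only.} We use the standard two-point argument. Let $\varrho=\delta/((1-\alpha)\mu)$ and $f_\pm(x)=\frac\mu2(x\mp\varrho)^2$ on $\R$. At a point $x$, the admissible replies for $f_\pm$ form an interval with center $f_\pm'(x)$ and radius $\alpha|f_\pm'(x)|+\delta$. The two centers are $2\mu\varrho$ apart, and the radii sum to at least $2\alpha\mu\varrho+2\delta=2\mu\varrho$. The intervals therefore intersect, and one oracle is admissible for both functions. The output then has the same distribution in both cases, while
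\[
\frac{f_+(x)+f_-(x)}2\ge\frac{\mu\varrho^2}2=\cE\qquad\text{for all }x .
\]

\emph{With function values.} Fix $\tau\in(0,1)$, and put $\gamma=\sqrt{1-\tau^2}$ and $\varrho=\delta/((1-\alpha\gamma)\mu)$. For a unit vector $u\in\R^n$, let
\[
f_u(x)=\frac\mu2\|x-\varrho u\|^2,\qquad\mathcal C_u=\{x:\ |\ip xu|\le\tau\|x\|\}.
\]
The oracle returns $\mu x$ on $\mathcal C_u$ and the exact gradient elsewhere. On $\mathcal C_u$ we have $\|x-\varrho u\|\ge\gamma\varrho$. The error there has norm $\mu\varrho=\alpha\gamma\mu\varrho+\delta\le\alpha\|\nabla f_u(x)\|+\delta$, so \eqref{noise} holds.

Let $n>N$, draw $u$ uniformly from the sphere, and fix the random seed of the method. Consider an auxiliary run in which values are given by $f_u$ and every gradient query is answered by $\mu x$. Orthonormalize the query points and the output in order, completing by a fixed rule when necessary. This gives orthonormal vectors $e_1,\dots,e_{N+1}$ such that the first $k$ points lie in the span of $e_1,\dots,e_k$.

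The value $f_u(x)$ depends on $u$ only through $\ip xu$. So $e_k$ is determined by $\ip u{e_1},\dots,\ip u{e_{k-1}}$. Given these numbers, the remaining component of $u$ is uniform on a sphere of radius at most $1$ in a subspace of dimension $n-k+1$. Hence $\mathbb E\ip u{e_k}^2\le1/(n-N)$.

By Markov's inequality, with probability at least $1-(N+1)/((n-N)\tau^2)$, the projection of $u$ onto the span of $e_1,\dots,e_{N+1}$ has norm at most $\tau$. On this event all queries and the output lie in $\mathcal C_u$. The auxiliary run then coincides with the true run, and $f_u(\widehat x)\ge\frac\mu2\gamma^2\varrho^2$. Averaging over the seed, we find a vector $u$ with
\[
\mathbb E f_u(\widehat x)-\min f_u\ge\Bigl(1-\frac{N+1}{(n-N)\tau^2}\Bigr)\frac{\gamma^2\delta^2}{2(1-\alpha\gamma)^2\mu}.
\]
The right side is at least $(1-\epsilon)\cE$ if $\tau$ is chosen small and then $n$ large.
\end{proof}

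\end{document}
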